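# Pure Recombination with Constant Spectrum Is Mendelian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Vose–Liepins model of a simple genetic algorithm, the differential of the recombination operator has the same spectrum at every population. We ask which operators have this property. Consider a two-parent rule on an arbitrary finite set that is *pure*, meaning that identical parents reproduce themselves. We prove that if its spectrum is constant, then the set is canonically a space of strings, and each letter of a child comes from either parent with probability 1/2. No encoding, symmetry, or conservation law is assumed. It follows that there is exactly one equilibrium for each choice of allele frequencies. For binary strings, we also show that the pure mixing matrices satisfying the Vose–Liepins triangularity axiom are exactly the mask crossovers.

## 1. Introduction

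A genetic algorithm normally begins with an encoding. Candidate solutions are written as strings, and crossover exchanges letters between them. Vose and Liepins [18] found that the resulting operator has an unusual property: although it is nonlinear, its differentials are all triangular in the Walsh basis, with the same diagonal. One spectrum therefore governs stability at every population. They made triangularity an axiom of their model, and proposed looking for other operators that satisfy it.

We take up the converse question. How much of genetics is already contained in the constancy of the spectrum? Let the search space be any finite set, and suppose only that identical parents reproduce themselves and that the spectrum is constant. We show that:

1. the set factors into loci, and a child has the allele of one of its parents at each locus.
2. the two parental alleles are equally likely, which is Mendel's law of segregation.

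For example, if the number of types is prime, the only such rule is to copy a random parent.

Earlier work on this spectrum runs from the genes to the eigenvalues. Koehler [9] computed it for one-point crossover with mutation, and Vose and Wright [19] for general masks. Rowe, Vose, and Wright [15] extended the Fourier theory to other search spaces with a group structure. Liepins and Vose [10] characterized crossover in terms of schemata and projections, so that the loci are given in advance. The genetic algebras of Schafer [16] and Gonshor [7] have constant spectrum by definition. Our theorem shows that such an algebra does have genes whenever it has a basis of idempotents whose structure constants are probabilities.

The closest precedent for deriving genes from dynamics is the problem of Bernstein [3], solved by Lyubich [11] and Gutiérrez Fernández [8]. Its hypothesis is that equilibrium is reached in one generation, which excludes every crossover on three or more genes. Constant spectrum admits any number of genes and any pattern of linkage. From Lyubich we take the idea of studying the equilibria as a retract of the simplex, face by face. A related geometric result is that of Winter and Baumbach [21]: a polytope with polynomial barycentric coordinates is a product of simplices. In our setting no polytope is given, and the linear conservation laws that would define one are the last thing we obtain.

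Sections 2 and 3 set up the problem. In section 4 we construct a polynomial retraction onto the fixed points and study its geometry. Section 5 derives the genes and their law. Section 6 returns to binary strings, and the appendix gives three examples that mark the limits of the results. We assume familiarity with Perron–Frobenius theory, affine varieties, and duality on manifolds (at the level of Ref. [4]).

## 2. Preliminary considerations

Let $\Omega$ be a set of $N$ types. A *rule* assigns to parents $i,j$ a probability vector $r_{i,j}=r_{j,i}$, where $r_{i,j}(k)$ is the probability that their child is $k$. The associated operator is

$$\mathcal M(x)=\sum_{i,j}x_i\,x_j\,r_{i,j}$$

Let $u_i$ be the unit basis vectors, let $\Lambda$ be the simplex of probability vectors, and put

$$A=\Big\{x\in\mathbb C^\Omega:\sum_k x_k=1\Big\},\qquad V=\Big\{w\in\mathbb C^\Omega:\sum_k w_k=0\Big\}$$

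For $S\subset\Omega$, the members of these sets that are supported in $S$ form $\Lambda_S$, $A_S$, and $V_S$. The operator $\mathcal M$ preserves $\Lambda$ and $A$. Its differential at $x\in A$ is the map of $V$ given by

$$\mathcal D(x)\,w=2\sum_{i,j}x_i\,w_j\,r_{i,j}$$

Because $\mathcal M$ is quadratic,

$$\mathcal M(x)-\mathcal M(y)=\mathcal D\Big(\frac{x+y}{2}\Big)(x-y)\tag{1}$$

**Lemma 1.** *Suppose a connected family of matrices has a constant characteristic polynomial and a common invariant subspace. Then the induced maps on the subspace and on the quotient also have constant characteristic polynomials.*

**Proof.** These polynomials vary continuously within the finite set of monic divisors of a fixed polynomial. ∎

We will use three published results about polynomial maps.

- **(F1)** A polynomial map $\mathbb C^n\to\mathbb C^n$ of degree at most 2, whose Jacobian determinant is a nonzero constant, has a polynomial inverse of degree at most $2^{n-1}$. (See Wang [20], and Ref. [2] for the degree bound.)
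- **(F2)** If $\pi:\mathbb C^n\to\mathbb C^n$ is polynomial, $\pi\circ\pi=\pi$, and the image of $\pi$ has dimension 2, then the image is isomorphic as a variety to $\mathbb C^2$. (This is Theorem 5.8 of Ref. [5]; see also Ref. [13]. It rests on work of Fujita, Miyanishi, and Sugie.)
- **(F3)** A closed curve in $\mathbb C^2$ that is isomorphic to $\mathbb C$ is carried to a coordinate axis by a polynomial automorphism. (See Abhyankar and Moh [1], and Suzuki [17].)

## 3. Formalization

**Definition 1.** *A rule is* pure *if $r_{i,i}=u_i$ for all $i$. It is* isospectral *if the characteristic polynomial of $\mathcal D(x)$ is the same for all $x\in\Lambda$.*

Since its coefficients are polynomials in $x$, the characteristic polynomial is then the same for all $x\in A$.

The standard example is *mask crossover* on a product of finite sets. A random set of positions, the mask, is chosen independently of the parents, with each set as likely as its complement. The child copies one parent on the mask and the other parent elsewhere. This rule is pure. The marginal of $\mathcal D(x)w$ on a set of positions is a constant multiple of the same marginal of $w$, plus terms involving smaller marginals of $w$. Hence the $\mathcal D(x)$ are simultaneously triangularizable with constant diagonal, and the rule is isospectral.

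*Throughout the rest of this section and sections 4 and 5, the rule is pure and isospectral.*

**Definition 2.** *A nonempty set $S\subset\Omega$ is* closed *if $r_{i,j}\in\Lambda_S$ for all $i,j\in S$. Distinct types $i,j$ are* neighbors *if $\{i,j\}$ is closed. The resulting graph on $\Omega$ is denoted by $\Gamma$.*

Nonempty intersections of closed sets are closed, and so is the support of any fixed point in $\Lambda$. By Lemma 1, the restriction of the rule to a closed set $S$ is again pure and isospectral. Whatever we prove for $\Omega$ therefore applies to $S$. Let $d(S)$ be the algebraic multiplicity of the eigenvalue 1 for the restricted rule, and write $d=d(\Omega)$.

If $i$ and $j$ are neighbors, then $\mathcal D(u_i)$ and $\mathcal D(u_j)$ multiply $u_i-u_j$ by $2r_{i,j}(j)$ and $2r_{i,j}(i)$ respectively. These numbers must agree, so

$$r_{i,j}=\tfrac12(u_i+u_j)\tag{2}$$

In particular $d(\{i,j\})=1$, and $\mathcal M$ fixes every point of the complex line $A_{\{i,j\}}$.

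## 4. Basic properties

Let $E$ be the variety of fixed points of $\mathcal M$ in $A$, let $X$ be its set of real points, and let $K=E\cap\Lambda$. By purity, $K$ contains every $u_i$. We do not know that the iterates of $\mathcal M$ converge, so we reach $E$ by means of a resolvent.

**Lemma 2.** *There is a real polynomial map $\pi:A\to E$ that is the identity on $E$ and maps $\Lambda$ onto $K$. The variety $E$ is irreducible of dimension $d$. The set $X$ is a contractible $d$-manifold whose tangent vectors at $x$ are fixed by $\mathcal D(x)$. The spectral radius of $\mathcal D(x)$ is at most 1.*

**Proof.** We may assume $N\ge2$. For all $\theta<1$ sufficiently near 1, the number $1/\theta$ is not an eigenvalue. The map $y\mapsto(y-\theta\mathcal M(y))/(1-\theta)$ of $A$ then has a constant nonzero Jacobian determinant. By (F1) it has a polynomial inverse $R_\theta$, whose degree is bounded independently of $\theta$. Thus $R_\theta(x)$ is the only solution $y\in A$ of

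$$y=(1-\theta)\,x+\theta\,\mathcal M(y)\tag{3}$$

If $x\in E$, the solution is $x$. If $x\in\Lambda$, Brouwer's theorem gives a solution in $\Lambda$, so $R_\theta(\Lambda)\subset\Lambda$.

The supremum over $\Lambda$ is a norm on the polynomial maps of bounded degree on $A$. Hence the $R_\theta$ converge coefficientwise, along some sequence $\theta\to1$, to a polynomial map $\pi$. This map fixes $E$ pointwise. It preserves $\Lambda$ and is therefore real. Passing to the limit in (3) gives $\mathcal M\circ\pi=\pi$, so $\pi$ is the required retraction.

It follows that $E$ is irreducible and that $X$ is contractible. The image of a smooth (or holomorphic) retraction is a submanifold, whose tangent space is the range of the differential. At $x\in E$ this differential is the idempotent

$$\lim\,(1-\theta)\,(I-\theta\mathcal D(x))^{-1}$$

Its trace, and hence its rank, is $d$. Differentiating $\mathcal M\circ\pi=\pi$ shows that $\mathcal D(x)$ fixes its range.

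Finally, fix $i$ and use the basis $\{u_j-u_i:j\ne i\}$ of $V$. The matrix $B$ of $\mathcal D(u_i)$ has entries

$$B_{k,j}=2\,r_{i,j}(k)\ge0\qquad(j,k\neq i)\tag{4}$$

Since $R_\theta$ fixes $u_i$ and preserves $\Lambda$, its differential $(1-\theta)(I-\theta B)^{-1}$ is also nonnegative. Applying it to a nonnegative eigenvector for the spectral radius $\varrho$ of $B$ gives $\theta\varrho<1$. Hence $\varrho\le1$. ∎

**Lemma 3.** *If $S\subsetneq T$ are closed, then $d(S)<d(T)$. If $d\ge1$, every $u_i$ lies on the frontier of $K$ in $X$. A closed set with $d(S)=0$ has one element, and a closed set with $d(S)=1$ has two.*

**Proof.** By purity, $E\cap A_S$ is a proper subvariety of the irreducible variety $E\cap A_T$. This gives the first assertion, and also the case $d(S)=0$.

If $u_i$ were interior to $K$, each coordinate $x_k$ with $k\neq i$ would have a local minimum on $X$ at $u_i$. All tangent vectors there would vanish, giving $d=0$.

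When $d=1$, the manifold $X$ is homeomorphic to a line. The compact connected set $K=\pi(\Lambda)$ then has at most two frontier points, so $N=2$. ∎

For a set $J$ of neighbors of $i$, let $\langle i;J\rangle$ be the smallest closed set containing $i$ and $J$. The next lemma says that closed sets fit together like the faces of a simple polytope.

**Lemma 4.** *Each member of a closed set $S$ has exactly $d(S)$ neighbors in $S$. The only neighbors of $i$ in $\langle i;J\rangle$ are the members of $J$.*

**Proof.** Fix $i$, let $B$ be the matrix (4), and draw an arrow from $j$ to $k$ when $B_{k,j}>0$. Call a strongly connected class *critical* if its diagonal block has eigenvalue 1. By Lemma 2 this eigenvalue is the Perron root of the block, so it is simple and has a positive eigenvector. There are therefore $d$ critical classes $C_1,\dots,C_d$. If $S$ is closed and contains $i$, then $S\setminus\{i\}$ is a union of classes, and $d(S)$ counts the critical ones.

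Choose $j_a\in C_a$ for each $a$. Suppose $Bw=w\ne0$. Among the classes on which $w$ is nonzero, take one that receives no arrow from the others. The restriction of $w$ to this class is fixed by its block. The class is thus some $C_a$, and $w_{j_a}\neq0$. By the inverse function theorem, the coordinates $x_{j_1},\dots,x_{j_d}$ map a neighborhood $U$ of $u_i$ in $X$ homeomorphically onto a cube $(-\varepsilon,\varepsilon)^d$. We may assume $x_i>0$ on $U$.

Each coordinate of $\pi$ is nonnegative on $\Lambda$, and is a nonzero polynomial because $\pi(u_k)=u_k$. Hence $U$ contains a strictly positive point. Starting there, decrease $x_{j_a}$ toward zero while holding the other $x_{j_b}$ constant. Stop when one of the $N$ coordinates first vanishes. The support of the point reached is a closed set $S_a\ne\Omega$ that contains $i$ and every $C_b$ with $b\neq a$. It omits $C_a$, since $d(S_a)<d$.

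By intersecting the $S_a$, we obtain closed sets containing $i$ and precisely any prescribed collection of critical classes. The set obtained for the single class $C_a$ has two elements by Lemma 3. So $C_a=\{j_a\}$, and $j_a$ is a neighbor of $i$. Conversely, each neighbor forms a critical class by (2). Both assertions follow. ∎

**Lemma 5.** *Every closed set is connected in $\Gamma$.*

**Proof.** By Lemma 3 and induction, it suffices to treat $\Omega$, assuming that $d\ge2$ and that proper closed sets are connected.

Since $K$ is a retract of $\Lambda$, its Čech cohomology vanishes in positive degrees. Duality in the orientable manifold $X$ (Ref. [4], section VI.8) gives

$$H_1(X,X\setminus K)\cong\check H^{d-1}(K)=0$$

so $X\setminus K$ is connected. A simply connected manifold is unicoherent: if it is the union of two closed connected subspaces, their intersection is connected. Applying this to $K$ and the closure of $X\setminus K$ shows that the frontier of $K$ is connected.

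Strictly positive points of $K$ are interior to $K$ in $X$. The support of a frontier point is therefore a proper closed set, and lies in a single component $C$ of $\Gamma$. The disjoint compact sets $\Lambda_C$ thus cover the frontier, and each of them meets it by Lemma 3. Hence there is only one component. ∎

When $d(S)=2$, Lemmas 4 and 5 show that the graph on $S$ is a cycle. The complex fixed points limit its length.

**Lemma 6.** *If $d(S)=2$, the graph on $S$ is a triangle or a chordless square.*

**Proof.** Otherwise the cycle has five distinct consecutive vertices, which we call $1,\dots,5$. The surface $E\cap A_S$ contains the lines $A_{\{1,2\}}$, $A_{\{3,4\}}$, and $A_{\{4,5\}}$. The first is disjoint from the other two.

By (F2) and (F3), there is an isomorphism of the surface with $\mathbb C^2$ whose first coordinate $\xi$ vanishes exactly on $A_{\{1,2\}}$. On each of the other lines, $\xi$ is a polynomial without zeros and so is constant. The two constants agree, because both lines contain $u_4$. But a level set of $\xi$ is an irreducible curve, and cannot contain two different lines. ∎

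## 5. Mendelian genes

In a product $\Omega_1\times\cdots\times\Omega_L$, we call the positions *loci* and the letters *alleles*. The *Hamming graph* joins strings that differ at exactly one locus. A *row* is the set obtained from a string by letting one locus vary. A *box* is a product of nonempty subsets of the factors.

The next lemma is a graph analogue of a known fact: a simple polytope whose two-dimensional faces are triangles and quadrilaterals is combinatorially a product of simplices (see Ref. [22]).

**Lemma 7.** *The graph $\Gamma$ is a Hamming graph, and every box is closed.*

**Proof.** Suppose distinct nonadjacent types $j,k$ have a common neighbor $i$. By Lemmas 4 and 6, $\langle i;\{j,k\}\rangle$ is a square. By Lemma 3, its proper closed subsets are points and edges. It is therefore the smallest closed set containing $j$ and $k$. This has two consequences.

- (a) A closed set containing two nonadjacent types contains all their common neighbors.
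- (b) Two common neighbors of nonadjacent types are nonadjacent. Equivalently, the neighbors of any type split into cliques with no edges between them.

We use induction on $d$, the case $d=0$ being trivial. Lemma 4 provides a closed set $S$ with $d(S)=d-1$, and the graph on $S$ is a Hamming graph. Each $i\in S$ has exactly one neighbor $\psi(i)$ outside $S$.

If $i,j\in S$ are adjacent, then $\langle i;\{j,\psi(i)\}\rangle$ meets $S$ only in $\{i,j\}$. Either it is a triangle and $\psi(j)=\psi(i)$, or it is a square and $\psi(j)$ is adjacent to $\psi(i)$. Conversely, let $k\notin S$ be adjacent to $\psi(i)$. The second neighbor $j$ of $i$ in $\langle\psi(i);\{i,k\}\rangle$ lies in $S$, so this set is a square and $k=\psi(j)$. Lemma 5 now gives $\Omega=S\cup\psi(S)$. Moreover, the edges within $\psi(S)$ are exactly the images of those edges of $S$ that $\psi$ does not collapse.

By (a), distinct types with the same image under $\psi$ are adjacent. By (b), each fiber of $\psi$ is then either a point or an entire row of $S$. If all fibers are points, $\Gamma$ is obtained from $S$ by adding a locus with two alleles.

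Suppose instead that a row $P$, varying at locus $n$, is a fiber. Let $P'$ be obtained from $P$ by changing the allele at one other locus. Take distinct $i,j\in P$, and let $i',j'$ be their neighbors in $P'$. By (a), the set $T=\langle i;\{j,i',\psi(i)\}\rangle$ contains $j'$, $\psi(i')$, and $\psi(j')$. Now $i$, $j$, $\psi(i')$, and $\psi(j')$ are all neighbors of $\psi(i)$ in $T$, while $d(T)=3$. Hence $\psi(i')=\psi(j')$, and $P'$ is a fiber. Repeating this step shows that every row varying at $n$ is a fiber. In this case $\Gamma$ is obtained from $S$ by adding an allele at locus $n$.

Finally, let $Q$ be a box, let $i\in Q$, and let $T=\langle i;J\rangle$, where $J$ consists of the neighbors of $i$ in $Q$. A member of $Q$ at distance at least 2 from $i$ is a common neighbor of two nonadjacent members nearer to $i$. So (a) gives $Q\subset T$ by induction on distance. Both sets are regular of degree $|J|$, and $T$ is connected. Hence $Q=T$. ∎

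**Lemma 8.** *At a locus where the parents differ, each of their alleles is transmitted with probability $1/2$.*

**Proof.** We use induction on the number $q$ of loci at which the parents differ. The case $q=1$ is (2). For $q\ge2$, restrict the rule to the smallest box containing the parents. Then $\Omega=\{0,1\}^q$, and only complementary parents remain to be considered.

Fix a locus $n$. Write $\bar\imath$ for the complement of $i$, and $i'$ for the result of changing $i$ at $n$. Let $(1+\delta(i))/2$ be the probability that the child of $i$ and $\bar\imath$ agrees with $i$ at $n$. We must show that $\delta=0$. Put

$$\beta(i)=r_{i,\bar\imath}(i),\qquad\gamma(i)=r_{i,\bar\imath}(i'),\qquad\rho(i)=1-\beta(i)-\beta(\bar\imath)$$

The strings $i,\bar\imath,i',\bar\imath'$ are distinct, and $i,\bar\imath$ are not neighbors. Hence

$$\delta(\bar\imath)=-\delta(i),\qquad\rho(i)>0,\qquad\gamma(i)+\gamma(\bar\imath)\le\rho(i)\tag{5}$$

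Fix $i$ and put $j=\bar\imath'$, the complement of $i'$. Let $T$ consist of the strings that agree with $i$ at $n$, and let $S=\Omega\setminus T$. Thus $i,j\in T$ and $\bar\imath,i'\in S$. For $x\in\Lambda_S$, the map induced by $\mathcal D(x)$ on $V/V_S\cong\mathbb C^T$ has entries

$$2\sum_{s\in S}x_s\,r_{s,k}(l)\qquad(\text{row }l\in T,\ \text{column }k\in T)$$

Its characteristic polynomial is constant, and has 1 as a simple root because $d-d(S)=1$. Let $B_0$ and $B_1$ be these matrices at $x=u_{\bar\imath}$ and $x=u_{i'}$.

By the induction hypothesis, all their columns sum to 1, with two exceptions. Column $i$ of $B_0$ sums to $1+\delta(i)$, and column $j$ of $B_1$ sums to $1-\delta(i')$. By (2), $B_0u_j=u_j$. Because boxes are closed, row $i$ of $B_0$ vanishes apart from its diagonal entry $2\beta(i)$. Simplicity of the eigenvalue 1 therefore forces $2\beta(i)\ne1$. The row vector

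$$h=(1,\dots,1)+\frac{\delta(i)}{1-2\beta(i)}\,u_i^{\mathsf T}$$

then satisfies $hB_0=h$ and $hu_j=1$.

The simple eigenvalue 1 does not move along the segment from $B_0$ to $B_1$, so its derivative $h(B_1-B_0)u_j$ is zero. Since the $i,j$th entry of $B_1$ is $2\gamma(i')$, this says

$$(1-2\beta(i))\,\delta(i')=2\gamma(i')\,\delta(i)\tag{6}$$

Subtracting from (6) the same identity for $\bar\imath$, and dividing by 2, gives

$$\rho(i)\,\delta(i')=(\gamma(i')+\gamma(j))\,\delta(i)\tag{7}$$

By (5), it follows that $|\delta(i')|/\rho(i')\le|\delta(i)|/\rho(i)$. Exchanging $i$ and $i'$ shows that equality holds.

Suppose that $\delta(i)\neq0$. Then $\delta(i')\ne0$, and the last inequality of (5) is an equality for both $i$ and $i'$. In other words, the pairs $i,\bar\imath$ and $i',j$ have all their children among these four strings. The span of $u_i$ and $u_j$ is therefore invariant under $B_0$ and $B_1$. Their traces on it are $1+2\beta(i)$ and $1+2\beta(j)$, so $\beta(i)=\beta(j)$ by Lemma 1. The same argument for $\bar\imath$ gives $\beta(\bar\imath)=\beta(i')$.

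Hence $\rho(i)=\rho(i')$, and (7) gives $\delta(i')=\delta(i)$. Now (6) becomes $\beta(j)+\gamma(i')=1/2$. The left side is the probability that the child of $i'$ and $j$ lies in $T$. Thus $\delta(i')=0$, a contradiction. ∎

**Theorem 1.** *Given a pure isospectral rule on a finite set $\Omega$ with $N\geq2$, there is an identification $\Omega=\Omega_1\times\cdots\times\Omega_L$, with every $|\Omega_n|\ge2$, such that:*

1. *At each locus, a child has the allele of one of its parents.*
2. *At a locus where the parents differ, each of their alleles has probability $1/2$.*
3. *If the parents differ at two or more loci, then with positive probability the child differs from both.*

*The identification is unique up to renaming loci and alleles.*

**Proof.** Properties 1 and 3 are Lemma 7, and property 2 is Lemma 8.

For uniqueness, properties 1 and 3 force the Hamming graph of the product to be $\Gamma$. Two edges of a Hamming graph change the same locus exactly when they are linked by a chain of edges in which consecutive members share a triangle or are opposite in a chordless square. Deleting the edges of one locus leaves one component for each of its alleles. Hence $\Gamma$ determines the identification. ∎

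For small $L$ the rule itself is determined.

**Corollary 1.** *If $N$ is prime, the only pure isospectral rule copies a parent chosen by a fair coin. If $N$ is a product of two primes, every pure isospectral rule is one-point crossover, at some rate, on strings of length two.*

**Proof.** If $L=1$, then (2) applies to all distinct parents; this is also crossover at rate zero. The only other case that arises is $L=2$.

In a $2\times2$ box, property 2 shows that opposite parents produce each parental type with some probability $\beta$, and each of the other two types with probability $1/2-\beta$. The trace of (4) on this box is $2+2\beta$, so both opposite pairs have the same $\beta$. In a $3\times2$ box with alleles $a,b,c$ at one locus, the trace at a type carrying $a$ is $3+2\beta_{ab}+2\beta_{ac}$. Constancy of the trace gives $\beta_{ab}=\beta_{ac}=\beta_{bc}$. The same holds with the loci exchanged, so $\beta$ is the same for all $2\times 2$ boxes. The crossover rate is $1-2\beta$. ∎

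Let $\alpha(x)$ be the list of allele frequencies of $x$, that is, its marginals at the individual loci.

**Theorem 2.** *A pure isospectral rule conserves allele frequencies. Its eigenvalues lie in $[0,1]$, and 1 has multiplicity $\sum_n(|\Omega_n|-1)$. Among the populations with given allele frequencies there is exactly one fixed point. It is asymptotically stable among them, and is a polynomial function of the frequencies. If the $\mathcal D(x)$ are simultaneously triangularizable, it attracts all of these populations.*

**Proof.** Properties 1 and 2 give $\alpha\circ\mathcal M=\alpha$ on $A$. When the types are ordered by distance from $i$, the matrix (4) is triangular. Its eigenvalues are thus nonnegative, and they are at most 1 by Lemma 2. The multiplicity $d$ is the degree of $\Gamma$ by Lemma 4.

The kernel $V_0$ of $\alpha$ in $V$ has codimension $d$, and $\mathcal D(x)$ induces the identity on $V/V_0$. The eigenvalues on $V_0$ therefore lie in $[0,1)$. This gives stability, and by (1) it gives uniqueness. Equation (3) shows that $\alpha\circ\pi=\alpha$. Hence the fixed point exists, and equals the image under $\pi$ of the product distribution with the given marginals.

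In the triangularizable case, choose a triangularizing basis of $V_0$. Rescaling it makes the off-diagonal entries uniformly small for $x\in\Lambda$, so that all the $\mathcal D(x)$ have norm at most some $c<1$ on $V_0$. By (1), $\mathcal M$ is then a contraction on the populations with given allele frequencies. ∎

## 6. Mixing matrices

We now return to the setting of Ref. [18]. Let $\Omega$ be the binary strings of length $\ell$, regarded also as integers and as sets of positions. Write $\oplus$ for exclusive-or and $\otimes$ for logical-and. A *mixing matrix* $M$ describes a rule that commutes with translations, through $r_{i,j}(k)=m_{i\oplus k,\,j\oplus k}$. The rule is pure when $m_{0,0}=1$.

The *twist* $M_*$ has $k,j$th entry $r_{0,j}(k)$. The Walsh matrix $W$ has entries $w_s(k)=(-1)^{|s\otimes k|}$. (The convention of Ref. [18] differs by reversing the order of the positions, which does not affect our conclusions.) The triangularity axiom requires $WM_*W$ to be lower triangular.

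If $\sigma_k$ is the permutation matrix of translation by $k$, then $\mathcal D(x)$ is the restriction to $V$ of

$$2\sum_k x_k\,\sigma_kM_*\sigma_k\tag{8}$$

Since $W$ diagonalizes the $\sigma_k$, triangularity of $WM_*W$ in any order of the indices makes the rule isospectral. The particular order in the axiom gives more.

**Theorem 3.** *A pure mixing matrix satisfies the triangularity axiom if and only if it is a mask crossover.*

**Proof.** Put

$$g_s(j)=\sum_k r_{0,j}(k)\,w_s(k),\qquad\hat g_s(a)=\sum_j g_s(j)\,w_a(j)$$

The $s,a$th entry of $WM_*W$ is $\hat g_s(a)$. For a mask crossover, $g_s(j)$ depends only on $s\otimes j$. Then $\hat g_s(a)=0$ unless $a\subset s$, and the axiom holds.

Conversely, assume that $\hat g_s(a)=0$ for $a>s$. Symmetry in the parents gives $r_{0,j}(k)=r_{0,j}(k\oplus j)$, and hence $\hat g_s(a)=\hat g_s(a\oplus s)$. When $s$ is a single bit, only $a=0$ and $a=s$ can contribute. Purity then gives $g_s=(1+w_s)/2$. So every child of $0$ and $j$ is a subset of $j$, and

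$$g_s(j)=g_{s\otimes j}(j)\qquad\text{for all }s,j\tag{9}$$

We show by induction on $|s|$ that $g_s(j)$ depends only on $s\otimes j$. By (9) and the induction hypothesis, the function $e(j)=g_s(j)-g_s(s\otimes j)$ vanishes unless $j\supset s$. Therefore $\hat e(a)=\pm\hat e(a\cup s)$. For $a\not\subset s$ we have $\hat g_s(a)=\hat e(a)$, and so

$$\hat g_s(a)=\pm\,\hat g_s(a\cup s)=0$$

because $a\cup s>s$. This completes the induction.

Let $\mathbf 1$ be the string of all ones, and let $z$ have distribution $r_{0,\mathbf 1}$. We now have $g_s(j)=g_{s\otimes j}(\mathbf 1)$, which is the expectation of $w_s(z\otimes j)$. Thus the child of $0$ and $j$ is distributed as $z\otimes j$. By translation, the rule is crossover with mask $z$. ∎

Following a rule by independent bit flips at rate $\mu$ multiplies $g_s$ by $(1-2\mu)^{|s|}$. Hence, for $\mu\ne1/2$, a pure mixing rule followed by ordinary mutation satisfies the axiom only if the pure rule is a mask crossover. The alternatives sought in Ref. [18] cannot have this form.

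If the axiom is weakened to constancy of the spectrum, other pure rules do appear (see the appendix). They all obey the limit theorem that Geiringer [6] proved for crossover. The entropy argument below is of a familiar kind (see Ref. [14]); Theorem 1 supplies the genes to which it applies.

**Theorem 4.** *For a pure isospectral mixing matrix, the loci of Theorem 1 are the summands of a decomposition of the group $\Omega$ into a direct sum. Every trajectory in $\Lambda$ converges to the product of its marginals at these loci.*

**Proof.** Translations are automorphisms of $\Gamma$. If $i,j$ are distinct nonzero members of a row through $0$, then $i\oplus j$ is adjacent to both $0$ and $i$, and so lies in the same row. The rows through $0$ are therefore subgroups. They generate $\Omega$ because $\Gamma$ is connected, and the product of their orders is $N$. So $\Omega$ is their direct sum, with Hamming graph $\Gamma$.

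Choose a random function $e:\Omega\to\Omega$ such that each $e(j)$ has distribution $r_{0,j}$, and put

$$\phi_e(i,j)=\big(i\oplus e(i\oplus j),\ j\oplus e(i\oplus j)\big)$$

Each $\phi_e$ is an involution of $\Omega\times\Omega$. Let $P$ be the average over $e$ of the image of $x\times x$ under $\phi_e$. Both marginals of $P$ equal $\mathcal M(x)$. By property 1, $\phi_e$ only exchanges alleles between its arguments. It therefore preserves $x\times x$ when $x$ is a product distribution, and such $x$ are fixed points.

Subadditivity and concavity of entropy give

$$2\operatorname{Ent}(\mathcal M(x))\ge\operatorname{Ent}(P)\ge2\operatorname{Ent}(x)$$

If equality holds throughout, every $\phi_e$ of positive probability carries $x\times x$ to $\mathcal M(x)\times\mathcal M(x)$. Being an involution, it also carries it back, so $\mathcal M^2(x)=x$. Since $-1$ is not an eigenvalue, (1) gives $\mathcal M(x)=x$.

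Entropy thus increases strictly except at fixed points, and so every limit point of a trajectory is fixed. By Theorem 2, the only candidate is the product of the initial marginals. ∎

## 7. Summary and future research

The constant spectrum of recombination was discovered as a consequence of crossover on strings. We have shown that, for pure rules, it implies both the existence of the strings and Mendel's law of segregation. The encoding can be read directly from the rule: it is given by the graph of those pairs of types that produce nothing new. For pure mixing matrices, the triangularity axiom describes exactly the mask crossovers.

We have proved global convergence for pure isospectral rules under either of two further assumptions: simultaneous triangularizability, or invariance under binary translations. We have not proved it without them. By Theorem 2, the remaining case is an instance of the Belitskii–Lyubich conjecture stated in Ref. [18].

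It would also be interesting to have a quantitative form of Theorem 1. If the spectrum of a pure rule varies only slightly, how far can the rule be from a Mendelian one?

## Appendix

The following examples show why the hypotheses of Theorems 3 and 4 are needed.

**1. A pure isospectral mixing matrix need not be a mask crossover in any encoding.** On three bits, use one-point crossover at rate 1, with masks $100,011,110,001$ equally likely. When the parents are complementary, use instead the masks $000,111,010,101$.

For ordinary one-point crossover, $g_{111}$ equals 1 at $000$, equals $-1$ at $101$, and vanishes elsewhere. Hence $\hat g_{111}(101)=0$. The modification changes only the value $g_{101}(111)$, from $-1$ to $1$. So $WM_*W$ is lower triangular once the index $101$ is placed last, and the rule is isospectral by (8).

The loci of Theorem 1 are the three bits. If the rule were a mask crossover in some encoding, then merging the positions that are never separated would yield these loci, by uniqueness. But the outer bits always come from different parents when the parents differ by $101$, and never do when they differ by $111$. No mask independent of the parents can do this.

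**2. Without translation invariance, equilibria need not be product distributions.** On four bits, let $\mathcal M_0$ be crossover with the equally likely masks $1100,0110,0011,1001$. Change a single mating: let the child of $0000$ and $1111$ be a uniformly random string of odd weight. The new rule is pure, and

$$\mathcal M(x)=\mathcal M_0(x)+2\,x_{0000}\,x_{1111}\,y$$

where $y$ is the uniform distribution on odd strings minus the uniform distribution on the four masks.

The marginal of $y$ on each mask is zero, and $y$ vanishes at $0000$ and $1111$. So the differentials of $\mathcal M$ and $\mathcal M_0$ both annihilate $y$, and they agree modulo $y$. The new rule is therefore isospectral, and its loci are the four bits. However, the uniform distribution is fixed by $\mathcal M_0$, and hence is not fixed by $\mathcal M$.

**3. Without purity, the triangularity axiom admits more than crossover and mutation.** On three bits, define a mixing matrix by

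$$r_{0,j}(k)=\frac18\Big(1+w_{111}(k)\cos\frac{\pi|j|}{2}\Big)$$

The cosine vanishes for odd $|j|$, so $r_{0,j}(k\oplus j)=r_{0,j}(k)$, as symmetry in the parents requires. Here $g_0=1$, and $g_s=0$ for $0<s<111$. The axiom therefore holds.

Suppose the child of $0$ and $j$ were distributed as $(z\otimes j)\oplus z'$, where the crossover mask $z$ and the mutation mask $z'$ have any joint distribution not depending on $j$. For $j=000,110,101,011$, the four resulting strings sum to zero. Yet the rule requires the first to have even weight and the other three to have odd weight, which is impossible. This is the Greenberger–Horne–Zeilinger parity argument against local hidden variables, in the form given by Mermin [12].

## References

[1] S. S. Abhyankar and T. T. Moh, "Embeddings of the Line in the Plane," *Journal für die reine und angewandte Mathematik*, **276** (1975) 148–166.

[2] H. Bass, E. H. Connell, and D. Wright, "The Jacobian Conjecture: Reduction of Degree and Formal Expansion of the Inverse," *Bulletin of the American Mathematical Society*, **7** (1982) 287–330.

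[3] S. N. Bernstein, "Solution of a Mathematical Problem Connected with the Theory of Heredity," *Annals of Mathematical Statistics*, **13** (1942) 53–61.

[4] G. E. Bredon, *Topology and Geometry* (Springer-Verlag, New York, 1993).

[5] S. Chakraborty, N. Dasgupta, A. K. Dutta, and N. Gupta, "Some Results on Retracts of Polynomial Rings," *Journal of Algebra*, **567** (2021); arXiv:1910.11023.

[6] H. Geiringer, "On the Probability Theory of Linkage in Mendelian Heredity," *Annals of Mathematical Statistics*, **15** (1944) 25–57.

[7] H. Gonshor, "Special Train Algebras Arising in Genetics," *Proceedings of the Edinburgh Mathematical Society*, **12** (1960) 41–53.

[8] J. C. Gutiérrez Fernández, "Solution of the Bernstein Problem in the Non-regular Case," *Journal of Algebra*, **223** (2000) 109–132.

[9] G. J. Koehler, "A Proof of the Vose–Liepins Conjecture," *Annals of Mathematics and Artificial Intelligence*, **10** (1994) 409–422.

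[10] G. E. Liepins and M. D. Vose, "Characterizing Crossover in Genetic Algorithms," *Annals of Mathematics and Artificial Intelligence*, **5** (1992) 27–34.

[11] Y. I. Lyubich, *Mathematical Structures in Population Genetics* (Springer-Verlag, Berlin, 1992).

[12] N. D. Mermin, "Quantum Mysteries Revisited," *American Journal of Physics*, **58** (1990) 731–734.

[13] T. Nagamine, "A Note on Retracts of Polynomial Rings in Three Variables," *Journal of Algebra*, **534** (2019); arXiv:1811.04153.

[14] Y. Rabinovich, A. Sinclair, and A. Wigderson, "Quadratic Dynamical Systems," *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science* (1992) 304–313.

[15] J. E. Rowe, M. D. Vose, and A. H. Wright, "Structural Search Spaces and Genetic Operators," *Evolutionary Computation*, **12** (2004) 461–493.

[16] R. D. Schafer, "Structure of Genetic Algebras," *American Journal of Mathematics*, **71** (1949) 121–135.

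[17] M. Suzuki, "Propriétés topologiques des polynômes de deux variables complexes, et automorphismes algébriques de l'espace $\mathbb C^2$," *Journal of the Mathematical Society of Japan*, **26** (1974) 241–257.

[18] M. D. Vose and G. E. Liepins, "Punctuated Equilibria in Genetic Search," *Complex Systems*, **5** (1991) 31–44.

[19] M. D. Vose and A. H. Wright, "The Simple Genetic Algorithm and the Walsh Transform: Part I, Theory," *Evolutionary Computation*, **6** (1998) 253–273.

[20] S. S.-S. Wang, "A Jacobian Criterion for Separability," *Journal of Algebra*, **65** (1980) 453–494.

[21] M. Winter and T. Baumbach, "Rational Barycentric Coordinates and Low Degree Adjoints," arXiv:2611.02110 (2026).

[22] L. Yu and M. Masuda, "On Descriptions of Products of Simplices," *Chinese Annals of Mathematics, Series B*, **42** (2021) 777–790.
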